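\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tT}{\tau_{\mathrm{T}}}

\begin{document}

\title{The Optimal Delay-Outage Exponent for One-Round Black-Box Offloading of Approximately Low-Degree Tasks in Noise-Limited Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless networks with joint caching, computing, and communication (3C) must finish tasks within a deadline $D$. Lee and Molisch analyzed noise-limited Poisson networks in which one base station (BS) serves each task. For large $D$, their outage exponent has order $(S/M)D^{2/\alpha}$, where $S/M$ is the cached fraction of the library and $\alpha$ is the pathloss exponent. This paper asks how far that law can be improved when any finite number of BSs may take part, still without communicating with one another. We consider tasks that have high-dimensional Gaussian inputs, are close to a polynomial of degree $d$, are needed only to a fixed mean-square accuracy, and are accessible only by evaluation. For $d\geq 2$, a Zipf parameter below 1, and one round of upload, computation, and download, we prove that the optimal exponent is asymptotic to $C\,((S/M)D^{2/\alpha})^{d\alpha/(d\alpha-2)}$ with an explicit constant $C$. An analog scheme attains it by using BSs that are too distant to reconstruct the input. The converse allows any uplink code, any number of evaluations that does not grow with the input dimension, and a perfect downlink. We also give matching bounds for Zipf parameters above 1. For Zipf parameters below 1, we find the order of the exponent under a limit on the number of computing BSs, and we show that interaction does not change this order when the number of evaluations per BS is fixed.
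\end{abstract}

\section{Introduction}

Many mobile applications ask the wireless edge to apply a stored model to fresh data. Serving such a request takes a BS that caches the model, a link that carries the input and the output, and time to compute. The probability of missing a deadline therefore depends on caching, computing, and communication (3C) together.

Lee and Molisch \cite{LM} gave a scaling-law analysis of this dependence for a noise-limited network whose BSs form a Poisson point process (PPP) and exchange no data. Each BS caches $S$ of $M$ datasets, and requests follow a Zipf law with parameter $\gamma$. For $\gamma<1$, in the low-outage regime, they obtained
\begin{equation}\label{eq:LM}
P_o\approx(1-\gamma)e^{\gamma}e^{-\kappa'S/M},
\end{equation}
where $\kappa'$ is the mean number of BSs whose links are good enough for the deadline $D$. Even a full cache leaves the outage probability at $e^{-\kappa'}$, and $\kappa'=\Theta(D^{2/\alpha})$ for large $D$.

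In that analysis one BS decodes the whole input, so a BS outside decoding range contributes nothing. However, tasks such as neural network inference are often needed only approximately. The many distant BSs could each run the task on a very noisy copy of the input, and the user could combine their outputs. The difficulty is that the BSs cannot pool their observations before the nonlinear computation. We determine how much can be gained in spite of this.

\subsection{Literature Review}

Randomized caching in Poisson networks was optimized in \cite{BG} and \cite{CC}, on which \eqref{eq:LM} builds. Spatially correlated placements were studied in \cite{MMA}. These works concern content delivery and have no input to upload.

Running one task at several edge nodes was proposed in \cite{LTC}, where an order-optimal tradeoff between upload and download times was derived at high signal-to-noise ratio (SNR). Each node there decodes the inputs assigned to it. In \cite{YHG}, the predictions of several models are added over the air, with the query already available at every node. These are the closest works on the system side. In our setting the noise in the input is the limiting factor.

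Computation over multiple-access channels was developed in \cite{NG}. Ref.~\cite{Gas} proved that uncoded transmission is exactly optimal when sensors report noisy copies of a Gaussian source over a Gaussian multiple-access channel. This is the closest result on the information-theoretic side, and for linear tasks our scheme is essentially that one. Our converse problem differs because the target is nonlinear and because the user may encode the input arbitrarily before the noise is added.

We also borrow several techniques. Adding noise deliberately and then extrapolating is the simulation-extrapolation method of \cite{CS}. Our conditioning step is in the spirit of wringing \cite{Ahl} and weak regularity \cite{FK}. The use of transportation inequalities in converses goes back to \cite{Mar}, and we use the Gaussian inequality of \cite{Tal}. Our bound for interactive protocols uses a standard change of measure for channels with feedback; see, e.g., \cite{PPV}. We are not aware of earlier work that relates the outage exponent to the degree of the task.

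\subsection{Contributions}

We keep the BS process, fading, randomized caching, per-node power, and absence of inter-BS communication of \cite{LM}. We change two things. First, any finite number of BSs may evaluate the task and transmit coherently. Second, the task is a black-box map of a high-dimensional Gaussian input, is close to a polynomial of degree $d$, and is required only to a fixed mean-square accuracy.

For one-round protocols and $d\geq2$, we find a sharp condition for a set of weak BSs to complete the task: the $d$-th powers of their SNRs must add up to an explicit threshold. From this we derive the optimal outage exponent, including its constant. For $\gamma<1$ and fixed $S/M$, the smallest delay that gives outage probability $P_o\to0$ has order
\begin{equation}
\left(\log\frac1{P_o}\right)^{\frac{\alpha}{2}-\frac1d},
\end{equation}
whereas \eqref{eq:LM} requires order $(\log(1/P_o))^{\alpha/2}$. In particular, for large $D$ the outage probability falls below the single-BS floor $e^{-\kappa'}$.

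Most of the work is in the converse. It shows that no uplink code and no adaptive choice of evaluation points improves the constant of the analog scheme. We also obtain order-wise results for $d=1$, for a limited number of computing BSs, and for interactive protocols with a fixed number of evaluations per BS.

\subsection{Paper Organization}

Sec.~II defines the model. Sec.~III determines when a given set of BSs can complete a task. Secs.~IV and V derive the outage laws for $\gamma<1$ and $\gamma>1$, and Sec.~VI concludes. The proofs are in the appendices, the last of which collects three lemmas.

\section{Edge Network Model}

The BSs form a planar PPP of density $\lambda$, and the typical user is at the origin. The link with BS $i$ at $\mathbf{x}_i$ has SNR $\eta|h_i|^2\|\mathbf{x}_i\|^{-\alpha}$ in both directions, where $\alpha>2$. The coefficients $h_i$ are independent, have a common Nakagami amplitude law, and are constant during a task. Channels are known, and there is no interference from other tasks. The BSs do not hear one another. We write $\delta=2/\alpha$ and $\kappa=\pi\lambda\E|h_i|^{2\delta}$.

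Task $f\in\{1,\dots,M\}$ is requested with probability $P_r(f)\propto f^{-\gamma}$, where $\gamma\geq0$. Caches are filled independently across BSs, and each contains dataset $f$ with probability $P_c(f)$, where $\sum_fP_c(f)=S$.

A task is a measurable map $\phi:\R^N\to\R^N$, and its input is $u\sim\mathcal{N}(0,I_N)$. For a random vector $y$, let $\|y\|_*^2=\E\|y\|^2/N$. Fix an integer $d\geq1$ and numbers $0<\Delta_0<\Delta<1$. The class $\mathcal{T}_N$ consists of all $\phi$ such that
\begin{equation}\label{eq:class}
\|\phi(u)\|_*^2\leq1\quad\text{and}\quad\|\phi(u)-p(u)\|_*^2\leq\Delta_0
\end{equation}
for some polynomial map $p$ of degree at most $d$. Computation is black-box. A BS that caches the dataset can evaluate $\phi$ exactly at any point in time $T_{\mathrm{c}}$, and no node has any other access to $\phi$.

We let $N\to\infty$ with $T_{\mathrm{c}}$ and $b=2B/N$ fixed, where $B$ is the bandwidth. A deadline $D$ then provides $L=\lfloor bND\rfloor$ real channel uses. After normalization, BS $i$ and the user respectively receive
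\begin{equation}\label{eq:channel}
Y_i=\sqrt{s_i}\,X+Z_i,\qquad Y_0=\sum_i\sqrt{s_i}\,X_i+Z_0,\qquad s_i=bD\eta|h_i|^2\|\mathbf{x}_i\|^{-\alpha},
\end{equation}
with independent standard Gaussian noises. A node that transmits for a fraction $\theta$ of the deadline may spend energy $\theta N$. This limit holds always for the user, so that $\|X\|^2\leq N$, and in expectation for a BS. By the mapping theorem, the values $s_i$ of the BSs caching dataset $f$ form a PPP on $(0,\infty)$ with
\begin{equation}\label{eq:ppp}
\E\,\#\{i:s_i>s\}=\tau P_c(f)s^{-\delta},\qquad \tau=\kappa(bD\eta)^{\delta}.
\end{equation}
When the input and output in \cite{LM} have $\Theta(N)$ bits, $\kappa'=\Theta(\tau)$ as $D\to\infty$.

A {\em one-round protocol} has three steps:
\begin{enumerate}
\item The user broadcasts an arbitrary encoding $X$ of $u$.
\item Each BS in a finite set of caching BSs evaluates $\phi$ at points chosen from its own received signal and its own earlier evaluations.
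\item The BSs transmit, and the user forms an estimate $\hat y$ from $u$ and $Y_0$.
\end{enumerate}
The steps take total time at most $D$. Shared and private randomness are allowed. The set of BSs may depend on the network realization and on $D$, but not on $N$. The protocol {\em completes the task} if
\begin{equation}\label{eq:complete}
\limsup_{N\to\infty}\ \sup_{\phi\in\mathcal{T}_N}\|\hat y-\phi(u)\|_*^2\leq\Delta .
\end{equation}
An outage occurs when the request, locations, caches, and fading admit no such protocol.\footnote{All our bounds are obtained from measurable events, so they hold for both the inner and the outer probability of outage.} We denote by $P_o^*$ the infimum of the outage probability over $P_c(\cdot)$. All further limits are taken after $N\to\infty$, with the parameters other than $D$, $S$, and $M$ fixed.

\section{Optimal Offloading Protocol}

This section treats one network realization. Define
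\begin{equation}\label{eq:Lambda}
\Lambda=\frac{1-\Delta}{\Delta-\Delta_0},\qquad\text{so that}\qquad\Delta=\Delta_0+\frac{1-\Delta_0}{1+\Lambda}.
\end{equation}
We show that, for weak BSs and $d\geq2$, the threshold for completing the task is $\sum_is_i^d=\Lambda$.

{\em Theorem 1:} Let $d\geq2$ and $\xi>0$, or let $d=1$ and let $\xi$ be sufficiently large. There are constants $\epsilon>0$, $J$, and $D_0$ with the following property. If $D\geq D_0$ and a finite set of caching BSs satisfies
\begin{equation}
\sum_i\min(s_i,\epsilon)^d\geq\Lambda+\xi,
\end{equation}
then a one-round protocol completes the task with $J$ evaluations at each of these BSs.
\begin{proof}
The proof is in Appendix~\ref{app:T1}.
\end{proof}

In this protocol the user sends $u$ uncoded. Each BS estimates the Hermite components of $\phi$ at its noisy copy of $u$ and reweights them, and the downlink adds the results.

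For the converse, note that evaluating a homogeneous polynomial of degree $d$ at $v$ measures its coefficient tensor along $v^{\otimes d}$. We therefore need to know how well the tensor powers of the evaluation points can approximate that of the input.

{\em Proposition 1:} Fix positive integers $n,J,k$, a number $\epsilon>0$ with $2k(k+1)\epsilon<1$, and $s_1,\dots,s_n\in(0,\epsilon]$. For each $N$, let $\omega$ be independent of $(u,Z_1,\dots,Z_n)$. Let $X=X(u,\omega)\in\R^L$ with $L=O(N)$ and $\|X\|^2\leq N$, and let $Y_i=\sqrt{s_i}X+Z_i$. Let $v_{ij}=v_{ij}(Y_i,\omega)$, $i\leq n$, $j\leq J$, be unit vectors in $\R^N$. Let $\bar u=\bar u(u)$ be a unit vector within $1/N$ of $u/\|u\|$. Then, for every $\bar c<\infty$ and every
\begin{equation}\label{eq:R0}
r<R_0:=\frac{(1-2k(k+1)\epsilon)^{2d}}{1+(1+1/k)^{2d}\sum_{i=1}^ns_i^d},
\end{equation}
we have
\begin{equation}\label{eq:prop}
\lim_{N\to\infty}\Pp\Big[\min_{\|c\|\leq\bar c}\Big\|\bar u^{\otimes d}-\sum_{i,j}c_{ij}v_{ij}^{\otimes d}\Big\|^2\leq r\Big]=0 .
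\end{equation}
\begin{proof}
The proof is in Appendix~\ref{app:P1}.
\end{proof}

The bound $R_0$ depends on neither $J$ nor $\bar c$, which is what gives a sharp threshold.

{\em Theorem 2:} Let $d\geq1$ and $0<\xi<\Lambda$. There is an $\epsilon>0$ such that no one-round protocol completes the task if its evaluating BSs satisfy
\begin{equation}\label{eq:bad}
\max_is_i\leq\epsilon\quad\text{and}\quad\sum_is_i^d\leq\Lambda-\xi .
\end{equation}
This remains true if the downlink is noiseless and each BS may make any number of evaluations that does not depend on $N$.
\begin{proof}
The proof is in Appendix~\ref{app:T2}.
\end{proof}

\section{Delay-Outage Analysis for $\gamma<1$ Scenarios}

We now average over the network and optimize the caches. Let
\begin{equation}\label{eq:K}
\beta=\frac{\delta}{d},\qquad \tT=\frac{\tau S}{M},\qquad K(x)=(1-\beta)\left(\frac{\beta}{x}\right)^{\frac{\beta}{1-\beta}}\Gamma(1-\beta)^{\frac{1}{1-\beta}},
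\end{equation}
and write $K=K(\Lambda)$.

\subsection{Main Results}

{\em Theorem 3:} Consider $\gamma<1$ and $d\geq2$. Let $D\to\infty$, and let $S\leq M$ vary in any way such that $\tT\to\infty$. Then the optimal outage probability of one-round protocols is
\begin{equation}\label{eq:main}
P_o^*=\exp\left(-(K+o(1))\,\tT^{\frac{1}{1-\beta}}\right).
\end{equation}
Uniform random caching attains this exponent.
\begin{proof}
The proof is in Appendix~\ref{app:T3}.
\end{proof}

{\em Corollary 3.1:} Consider $\gamma<1$, $d\geq2$, and fixed $S/M$. As the target outage probability $P_o$ tends to zero, the smallest delay of one-round protocols satisfies
\begin{equation}\label{eq:delay}
D^*=\frac{1+o(1)}{b\eta}\left(\frac{M}{\kappa S}\right)^{\frac{\alpha}{2}}\left(\frac{\log(1/P_o)}{K}\right)^{\frac{\alpha}{2}-\frac1d}.
\end{equation}
\begin{proof}
By Theorem 2 and Lemma 3, $P_o^*$ is bounded away from zero when $D$ is bounded. Hence $D^*\to\infty$. Solving \eqref{eq:main} for $D$ gives \eqref{eq:delay}, since $(1-\beta)/\delta=\alpha/2-1/d$.
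\end{proof}

\subsection{Interpretations and Insights}

The exponent in \eqref{eq:LM} is linear in the cache size. The exponent in \eqref{eq:main} grows as its power $1/(1-\beta)=d\alpha/(d\alpha-2)$, which exceeds 1 for every $d$. For the value $\alpha=3.5$ used in \cite{LM}, the dependence on the deadline improves from $D^{4/7}$ to $D^{4/5}$ when $d=2$, and to $D^{12/17}$ when $d=3$. As $d$ grows, the power returns to that of \cite{LM}.

The reason is that outage now requires a larger empty region around the user. If the strongest caching BS has $s_i$ of order $s\ll1$, the sum $\sum_is_i^d$ is still of order $\tT s^{d-\delta}$. To bring this below $\Lambda$, we need $s$ of order $\tT^{-1/(d-\delta)}$. The probability that there is no stronger BS is $\exp(-\tT s^{-\delta})$, whose exponent has the order in \eqref{eq:main}.

{\em Remark 1:} The achievability result is not confined to polynomials. Suppose $\phi$ is $L_\phi$-Lipschitz and $\|\phi(u)\|_*\leq1$, and let $\phi_l$ be its Hermite component of degree $l$. Then $\sum_ll\|\phi_l(u)\|_*^2=\E\|\nabla\phi(u)\|_F^2/N\leq L_\phi^2$. Hence \eqref{eq:class} holds with $\Delta_0=L_\phi^2/(d+1)$, which is below $\Delta$ for large $d$. Tasks with a bounded Lipschitz constant therefore admit an exponent that is superlinear in $\tT$.

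{\em Remark 2:} Theorem 3 does not contradict \cite{LM}, which treats exact service by one BS. The gain needs a tolerance for distortion, a coherent downlink, and the processors and transmitters of several BSs. The statements are asymptotic, and we make no claim about the size of the gain at a particular deadline.

\subsection{Extended Analysis for Variants of the Network}

\subsubsection{Analysis for Networks with a Limited Number of Computing BSs}

Suppose that at most $n$ BSs may evaluate the task, where $n=\infty$ means any finite number.

{\em Proposition 2:} Consider $\gamma<1$ and $d\geq1$. Let $D\to\infty$ and $\tT\to\infty$. There are constants $n_0$ and $J_0$ such that, uniformly for $n_0\leq n\leq\infty$, the optimal outage probability $P_o^{(n)}$ of one-round protocols satisfies
\begin{equation}\label{eq:n}
-\log P_o^{(n)}=\Theta\left(\min\left\{\tT\,n^{\beta},\ \tT^{\frac1{1-\beta}}\right\}\right),
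\end{equation}
and $J_0$ evaluations per BS attain this order. For $n<n_0$, we have $-\log P_o^{(n)}=O(\tT)$.
\begin{proof}
The proof is in Appendix~\ref{app:P2}.
\end{proof}

Thus a bounded number of BSs cannot improve the order of the exponent in \eqref{eq:LM}. With more BSs, storage and computation can be exchanged through the product $Sn^\beta$. The order of the exponent saturates when $n$ is of order $\log(1/P_o)$.

\subsubsection{Analysis for Networks with Interaction}

In an {\em interactive protocol}, transmissions and evaluations may alternate freely. We even let each uplink symbol depend on everything that any BS has received or computed so far. We still require $\|X\|^2\leq N$, and each BS still hears only the user.

{\em Proposition 3:} Fix $J\geq J_0$. Proposition 2 also holds for interactive protocols with at most $J$ evaluations per BS, with implied constants that depend on $J$.
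\begin{proof}
The proof is in Appendix~\ref{app:P3}.
\end{proof}

\section{Delay-Outage Analysis for $\gamma>1$ Scenarios}

\subsection{Main Results}

{\em Theorem 4:} Consider $\gamma>1$ and $d\geq2$. Let $D\to\infty$ and $M\to\infty$ at any relative speed, with $S/M$ tending to a limit in $(0,1)$. Define
\begin{equation}
\Psi(x)=\exp\left(-x\,\tau^{\frac1{1-\beta}}\right)+\left(\frac1M\right)^{\gamma-1}\exp\left(-x\,\tT^{\frac1{1-\beta}}\right).
\end{equation}
For every $\xi>0$, the optimal outage probability of one-round protocols eventually satisfies $\Psi(K+\xi)\leq P_o^*\leq\Psi(K-\xi)$.
\begin{proof}
The proof is in Appendix~\ref{app:T4}.
\end{proof}

\subsection{Interpretations and Insights}

The two terms correspond to those in \cite[Corollary 10.1]{LM}. The first comes from popular tasks, which can fail even when they are cached everywhere. The second comes from the tail of the library. The factor $M^{1-\gamma}$ due to concentrated requests is unchanged, while both exponents are raised to the power $1/(1-\beta)$.

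\section{Conclusions}

For black-box tasks that are close to degree $d\geq2$, have Gaussian inputs, and tolerate a fixed distortion, we found the optimal outage exponent of one-round protocols in a noise-limited 3C network. A weak BS contributes the $d$-th power of its SNR. For $\gamma<1$, this shortens the delay of the single-BS law by a factor of order $(\log(1/P_o))^{1/d}$, and no one-round protocol does better. For $d=1$, and for interactive protocols with a fixed number of evaluations per BS, we determined only the order of the exponent. Our converses do not cover BSs that exploit the internal structure of a dataset, or numbers of BSs or evaluations that grow with the input dimension.

\appendices

\section{Proof of Theorem 1}\label{app:T1}

Write $\phi=\sum_{l\geq0}\phi_l$ for the Hermite expansion. By \eqref{eq:class}, $\sum_{l>d}\|\phi_l(u)\|_*^2\leq\Delta_0$. We use two standard facts \cite{OD}. First, if $v,v'$ are $\rho$-correlated standard Gaussian vectors, then $\E[\phi_l(v')\mid v]=\rho^l\phi_l(v)$. Second, a real polynomial $Q$ of degree at most $d$ in Gaussian variables satisfies $(\E Q^4)^{1/2}\leq3^d\,\E Q^2$.

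Let $0<\epsilon\leq\theta<1/4$. We give the upload, the computation, and the download the fractions $1-2\theta$, $\theta$, and $\theta$ of the deadline. We take $D_0$ so large that each transmission has at least $N$ channel uses and $JT_{\mathrm{c}}\leq\theta D_0$, where $J$ is chosen below.

{\em Upload.} The user sends $\sqrt{1-3\theta}\,u$, spread isometrically over the upload period. We postpone the rare event that this exceeds the energy limit. BS $i$ obtains a copy of $u$ with squared correlation $(1-3\theta)s_i/(1+(1-3\theta)s_i)$, which is at least
\begin{equation}
\rho_i^2:=(1-4\theta)\min(s_i,\epsilon).
\end{equation}
By scaling and adding noise, it forms $v_i=\rho_iu+\sqrt{1-\rho_i^2}\,z_i$, where $u$ and the $z_i$ are independent standard Gaussian vectors.

{\em Computation.} Inverting a Vandermonde matrix gives numbers $a_{kj}$ with $\sum_{j=1}^{d+1}a_{kj}j^l=\mathbf{1}\{l=k\}$ for $0\leq k,l\leq d$. For $0<\varrho<1/(d+1)$, put
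\begin{equation}
g_k(l)=\varrho^{-k}\sum_{j=1}^{d+1}a_{kj}(j\varrho)^l .
\end{equation}
Then $g_k(l)=\mathbf{1}\{l=k\}$ for $l\leq d$, and $\sup_{l>d}|g_k(l)|=O(\varrho)$.

For each $j$, BS $i$ averages $\phi$ over $J'$ points that are $(j\varrho)$-correlated with $v_i$ and conditionally independent given $v_i$. It combines these averages with weights $\varrho^{-k}a_{kj}$. The result is $\phi_k(v_i)+e_{ik}$, where
\begin{equation}
\E[e_{ik}\mid v_i]=\sum_{l>d}g_k(l)\phi_l(v_i),\qquad \big\|e_{ik}-\E[e_{ik}\mid v_i]\big\|_*^2\leq\frac{\varrho^{-2k}\sum_ja_{kj}^2}{J'}.
\end{equation}
Choose $\varrho$ small and then $J'$ large, so that $\sup_{l>d}|g_k(l)|\leq\theta$ and $\|e_{ik}\|_*\leq\theta$. The number $J=(d+1)J'$ depends only on $d$ and $\theta$.

Let $\Sigma_k=\sum_i\rho_i^{2k}$. Set $c_{i0}=\rho_i^2/\Sigma_1$ and $c_{ik}=\rho_i^k/(1+\Sigma_k)$ for $1\leq k\leq d$. BS $i$ forms
\begin{equation}
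y_i=\sum_{k=0}^dc_{ik}\big(\phi_k(v_i)+e_{ik}\big).
\end{equation}
Consider first $y^\circ=\sum_{i,k}c_{ik}\phi_k(v_i)$. It reproduces $\phi_0$ exactly. The $v_i$ are independent given $u$, so for $1\leq k\leq d$,
\begin{equation}
\Big\|\sum_ic_{ik}\phi_k(v_i)-\phi_k(u)\Big\|_*^2=\|\phi_k(u)\|_*^2\Big[\frac1{(1+\Sigma_k)^2}+\sum_ic_{ik}^2(1-\rho_i^{2k})\Big]\leq\frac{\|\phi_k(u)\|_*^2}{1+\Sigma_k}.
\end{equation}
Terms of different degrees are orthogonal, and $\Sigma_k\geq\Sigma_d$. Therefore
\begin{equation}
\|y^\circ-\phi(u)\|_*^2\leq\Delta_0+\frac{1-\Delta_0}{1+\Sigma_d}.
\end{equation}
For fixed $k$, the errors $e_{ik}$ are also independent given $u$. Separating their conditional means from their fluctuations gives
\begin{equation}
\Big\|\sum_ic_{ik}e_{ik}\Big\|_*^2\leq\theta^2\Big(\sum_ic_{ik}\rho_i^{d+1}\Big)^2+\theta^2\sum_ic_{ik}^2\leq2\theta^2 .
\end{equation}

{\em Download.} Put $\chi=4/\Sigma_1+2(d-1)\sqrt\epsilon$. We have $c_{ik}\leq\rho_i/\Sigma_1$ for $k\leq1$ and $c_{ik}\leq\rho_i\sqrt\epsilon$ for $k\geq2$. Hence $\|y_i\|_*\leq(1+\theta)\chi\rho_i/2$. BS $i$ sends $\sqrt\theta\,y_i/(\chi\sqrt{s_i})$, whose expected energy is at most $\theta N/2$. The user outputs $\hat y=\chi Y_0/\sqrt\theta=\sum_iy_i+\chi Z_0/\sqrt\theta$. Thus
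\begin{equation}\label{eq:err}
\|\hat y-\phi(u)\|_*\leq\sqrt{\Delta_0+\frac{1-\Delta_0}{1+\Sigma_d}}+\sqrt2(d+1)\theta+\frac{\chi}{\sqrt\theta},
\end{equation}
where $\Sigma_d\geq(1-4\theta)^d(\Lambda+\xi)$.

Let $d\geq2$. By \eqref{eq:Lambda}, we can choose $\theta$ so that the first two terms sum to less than $\sqrt\Delta$, uniformly in $\epsilon$. Since $\Sigma_1\geq\Sigma_d/\epsilon$, the last term tends to zero with $\epsilon$. For $d=1$, choose $\epsilon=\theta$ with $\sqrt{\Delta_0}+2\sqrt2\theta<\sqrt\Delta$, and then take $\xi$ large. In both cases the right side of \eqref{eq:err} is less than $\sqrt\Delta$.

{\em Energy of the user.} The event $\mathcal{B}=\{(1-3\theta)\|u\|^2>(1-2\theta)N\}$ has probability $o(1)$. On $\mathcal{B}$, the user instead sends a fresh input conditioned on $\mathcal{B}^c$ and outputs zero. This multiplies the expected BS energies by at most $1+o(1)$. The error becomes
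\begin{equation}
(y^\circ-\phi(u))+(\hat y-y^\circ)\mathbf{1}_{\mathcal{B}^c}-y^\circ\mathbf{1}_{\mathcal{B}},
\end{equation}
where $y^\circ$ and $\hat y$ refer to the unmodified scheme. Each coordinate of $y^\circ$ is a Gaussian polynomial of degree at most $d$. Hence $\|y^\circ\mathbf{1}_{\mathcal{B}}\|_*^2\leq3^d\|y^\circ\|_*^2\,\Pp[\mathcal{B}]^{1/2}=o(1)$, uniformly in $\phi$. The bound \eqref{eq:err} grows by only $o(1)$, which proves the theorem.

\section{Proof of Proposition 1}\label{app:P1}

We first split each $v_{ij}$ into a conditional mean and a part private to BS $i$. We then bound what any collection of copies of the BSs could learn about $u$. That bound yields a tensor which is orthogonal to all $v_{ij}^{\otimes d}$ but not to $\bar u^{\otimes d}$.

Let $q=nJ$, and index the pairs $(i,j)$ by $a$. Let $\mathbf{G}$ be the Gram matrix of $(\bar u,(v_a)_a)$. The minimum in \eqref{eq:prop} is a continuous function of $\mathbf{G}$. The event in \eqref{eq:prop} is therefore $\{\mathbf{G}\in\mathcal{C}\}$ for a closed set $\mathcal{C}$ that does not depend on $N$.

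Suppose that this event has probability at least $p_0>0$ along a subsequence. For each such $N$, fix a value of $\omega$ for which the conditional probability is at least $p_0$. We pass to further subsequences without changing notation.

{\em Step 1: Means and private parts.} Fix $\zeta\in(0,1)$. For each $u$, let $W_u$ be the span of $\bar u$ and the eigenvectors of $\sum_a\E[v_av_a^T\mid u]$ with eigenvalue above $\zeta^2$. This matrix has trace $q$, so $\dim W_u\leq1+q/\zeta^2$. Write $v_a=v_a'+v_a''$ with $v_a'\in W_u$ and $v_a''\perp W_u$. If $a$ and $a'$ belong to different BSs, then $v_a$ and $v_{a'}$ are independent given $u$, and so
\begin{equation}\label{eq:orth}
\E[\langle v_a'',v_{a'}''\rangle^2\mid u]=\E[\langle v_a,v_{a'}''\rangle^2\mid u]\leq\zeta^2 .
\end{equation}

Let the label $\ell_i=\ell_i(u,Z_i)$ record two things to accuracy $\zeta$: the vectors $v_{ij}'$, written in an orthonormal basis of $W_u$, and the inner products $\langle v_{ij},v_{ij'}\rangle$. The number of values of $\ell=(\ell_1,\dots,\ell_n)$ is bounded in terms of $q$ and $\zeta$. By \eqref{eq:orth}, every entry of $\mathbf{G}$ is within $O(\zeta)$ in $L^2$ of a function of $(u,\ell)$. The same is then true of its conditional expectation given $(u,\ell)$. By Markov's inequality, with probability at least $p_0/2$ the matrix $\E[\mathbf{G}\mid u,\ell]$ is within $O(\zeta)$ of $\mathcal{C}$. The implied constants depend only on $q$ and $p_0$.

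Given $(u,\ell)$, the $Z_i$ remain independent. Put $\mu_a=\E[v_a\mid u,\ell]$. Then $\E[\mathbf{G}\mid u,\ell]$ is the Gram matrix of $(\bar u,(\mu_a)_a)$ plus a block-diagonal matrix whose block for BS $i$ has entries
\begin{equation}\label{eq:blocks}
\E[\langle v_{ij}-\mu_{ij},\,v_{ij'}-\mu_{ij'}\rangle\mid u,\ell].
\end{equation}
Both summands have bounded entries. Apply the pigeonhole principle to $\ell$ and to a grid of mesh $\zeta$ for the two summands. This gives a label $\ell^*$, a set $\mathcal{A}\subset\R^N$, and a number $p_1=p_1(\zeta,q,p_0)>0$ such that:
\begin{itemize}
\item $\Pp[u\in\mathcal{A}]\geq p_1$, and $\Pp[\ell=\ell^*\mid u]\geq p_1$ for all $u\in\mathcal{A}$;
\item for $\ell=\ell^*$ and $u\in\mathcal{A}$, the two summands stay in one grid cell, and their sum is within $O(\zeta)$ of $\mathcal{C}$.
\end{itemize}

Now let $\zeta\to0$ with $N$, so slowly that $\log(1/p_1)=o(N)$. Along a subsequence, both summands converge uniformly on $\mathcal{A}$. Realize the limit of the first as the Gram matrix of a unit vector $u_*$ and vectors $m_{ij}$ in a finite-dimensional Euclidean space $H_0$. Realize the limit $\mathbf{C}_i$ of \eqref{eq:blocks} as the Gram matrix of vectors $z_{i1},\dots,z_{iJ}$ in a space $H_i$. In the orthogonal sum $H_0\oplus H_1\oplus\dots\oplus H_n$, the Gram matrix of $(u_*,(m_{ij}+z_{ij}))$ belongs to $\mathcal{C}$. Hence, for some $c$,
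\begin{equation}\label{eq:contra}
\Big\|u_*^{\otimes d}-\sum_{i,j}c_{ij}(m_{ij}+z_{ij})^{\otimes d}\Big\|^2\leq r .
\end{equation}

{\em Step 2: An information bound for copies of the BSs.} We define an auxiliary experiment in which $u$ is a standard Gaussian vector conditioned on $\mathcal{A}$. Given $u$, let $\nu_{i,u}$ be the law of $Z_i$ conditioned on $\ell_i=\ell_i^*$. Its density relative to the standard Gaussian is at most $1/p_1$. By Lemma 1, there is a Markov kernel that maps a standard Gaussian $Z_i$ to $\tilde Z_i\sim\nu_{i,u}$, with
\begin{equation}\label{eq:kernel}
\E\|\tilde Z_i-Z_i\|^2=o(N),\qquad \mathsf{h}(\tilde Z_i)=\mathsf{h}(Z_i)+o(N).
\end{equation}
Here $\mathsf{h}$ is differential entropy, and both estimates are uniform in $u\in\mathcal{A}$.

A {\em trial} is specified by a set $\mathcal{I}$ of BSs and a positive definite matrix $\Omega$ on $\mathcal{I}$ with unit diagonal. In a trial we draw $Z=(Z_i)_{i\in\mathcal{I}}\sim\mathcal{N}(0,\Omega\otimes I_L)$, apply the kernels independently, and observe $\tilde Y_i=\sqrt{s_i}X+\tilde Z_i$ for $i\in\mathcal{I}$.

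Fix $u$. Data processing for the divergence between a joint law and the product of its marginals gives
\begin{equation}
\sum_i\mathsf{h}(\tilde Z_i)-\mathsf{h}(\tilde Z)\leq\sum_i\mathsf{h}(Z_i)-\mathsf{h}(Z).
\end{equation}
With \eqref{eq:kernel}, this shows $\mathsf{h}(\tilde Z)\geq\mathsf{h}(Z)-o(N)$. Let $\sigma=(\sqrt{s_i})_{i\in\mathcal{I}}$ and $\|y\|_\Omega^2=y^T(\Omega^{-1}\otimes I_L)y$. Write $\tilde Y=\sigma\otimes X+Z+(\tilde Z-Z)$ and use \eqref{eq:kernel} with the Cauchy--Schwarz inequality. We obtain
\begin{equation}\label{eq:KL}
\begin{aligned}
\KL\big(P_{\tilde Y|u}\,\big\|\,\mathcal{N}(0,\Omega\otimes I_L)\big)&=\mathsf{h}(Z)-\mathsf{h}(\tilde Z)+\tfrac12\big(\E\|\tilde Y\|_\Omega^2-\E\|Z\|_\Omega^2\big)\\
&\leq\tfrac N2\,\sigma^T\Omega^{-1}\sigma+o(N).
\end{aligned}
\end{equation}

We use $n+1$ types of trial. Type $i\geq1$ has $\mathcal{I}=\{i\}$, so that $\sigma^T\Omega^{-1}\sigma=s_i$. Type 0 contains all the BSs and has
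\begin{equation}
\Omega=\mathrm{diag}(1-s_i/s_0)+\sigma\sigma^T/s_0,\qquad s_0:=2\epsilon .
\end{equation}
This matrix is positive definite and dominates $\sigma\sigma^T/s_0$, so $\sigma^T\Omega^{-1}\sigma\leq s_0$. A type-0 trial thus imitates every BS while carrying no more information than one weak receiver.

Run $k_i$ trials of type $i$ for $i=0,\dots,n$, independently given $u$. Put $\mathbf{k}=(k_0,\dots,k_n)$ and $s(\mathbf{k})=\sum_{i=0}^nk_is_i$. By \eqref{eq:KL}, the mutual information between $u$ and all the observations is at most $Ns(\mathbf{k})/2+o(N)$. Lemma 1 applied to $u$ gives $\mathsf{h}(u)=\frac N2\log(2\pi e)+o(N)$ and $\E\|\bar u-u/\sqrt N\|^2=o(1)$. Gaussians maximize entropy for a given second moment, so every estimator $\hat u$ based on the observations satisfies
\begin{equation}\label{eq:rd}
\E\|\bar u-\hat u\|^2\geq e^{-s(\mathbf{k})}-o(1)\geq1-s(\mathbf{k})-o(1).
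\end{equation}

Given $u$, the vector $v_{ij}(\tilde Y_i)$ has mean $\mu_{ij}$, evaluated at $(u,\ell^*)$, in any trial that contains BS $i$. For a type-0 trial, take the expected Gram matrix of the $q$ vectors $v_{ij}(\tilde Y_i)-\mu_{ij}$, and let $\mathbf{C}_0$ be its limit along a subsequence. This matrix is positive semidefinite, and its diagonal blocks are $\mathbf{C}_1,\dots,\mathbf{C}_n$. Let $\mathbf{U}_i$ have columns $m_{i1},\dots,m_{iJ}$, and let $\mathbf{U}_0=[\mathbf{U}_1,\dots,\mathbf{U}_n]$.

Choose coefficient vectors $\mathbf{c}_0\in\R^q$ and $\mathbf{c}_1,\dots,\mathbf{c}_n\in\R^J$. In each trial of type $i$, combine the observed vectors with coefficients $\mathbf{c}_i$, and let $\hat u$ be the sum over all trials. Letting $N\to\infty$ in \eqref{eq:rd} gives
\begin{equation}\label{eq:copies}
\Big\|u_*-\sum_{i=0}^nk_i\mathbf{U}_i\mathbf{c}_i\Big\|^2+\sum_{i=0}^nk_i\,\mathbf{c}_i^T\mathbf{C}_i\mathbf{c}_i\geq1-s(\mathbf{k}).
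\end{equation}

{\em Step 3: A test vector.} Fix $\iota>0$ and define $\mathbf{A}_i=\mathbf{U}_i(\mathbf{C}_i+\iota I)^{-1}\mathbf{U}_i^T$ on $H_0$ for $i=0,\dots,n$. We have
\begin{equation}
x^T\mathbf{A}_ix=\max_{\mathbf{c}}\ \big[2x^T\mathbf{U}_i\mathbf{c}-\mathbf{c}^T(\mathbf{C}_i+\iota I)\mathbf{c}\big].
\end{equation}
Restricting $\mathbf{c}$ to one block in the formula for $\mathbf{A}_0$ shows that $\mathbf{A}_i\preceq\mathbf{A}_0$ for all $i$. Inequality \eqref{eq:copies} persists when $\mathbf{C}_i$ is replaced by $\mathbf{C}_i+\iota I$. Minimizing over the coefficients then gives
\begin{equation}\label{eq:R}
R(\mathbf{k}):=u_*^T\Big(I+\sum_{i=0}^nk_i\mathbf{A}_i\Big)^{-1}u_*\geq1-s(\mathbf{k}).
\end{equation}

Among nonnegative integer vectors with $k_0=k$, let $\mathbf{k}$ minimize $R(\mathbf{k})+(1+1/k)s(\mathbf{k})$. A minimizer exists because every $s_i$ is positive. By \eqref{eq:R}, the minimum is at least $1+s(\mathbf{k})/k$. The value at $(k,0,\dots,0)$ is at most $1+(k+1)s_0$. Hence $s(\mathbf{k})\leq2k(k+1)\epsilon$. Put $\mathbf{Q}=I+\sum_{i=0}^nk_i\mathbf{A}_i$ and $w=\mathbf{Q}^{-1}u_*$. Then
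\begin{equation}\label{eq:w}
\|w\|\leq1,\qquad\langle w,u_*\rangle=R(\mathbf{k})\geq1-2k(k+1)\epsilon .
\end{equation}

Fix $i\geq1$. By minimality, one more trial of type $i$ lowers $R$ by at most $(1+1/k)s_i$. Also $\mathbf{A}_i\preceq\mathbf{A}_0\preceq\mathbf{Q}/k$, so the eigenvalues of $\mathbf{Q}^{-1/2}\mathbf{A}_i\mathbf{Q}^{-1/2}$ lie in $[0,1/k]$. On this interval $1-(1+x)^{-1}\geq x/(1+1/k)$. Consequently,
\begin{equation}
(1+1/k)s_i\geq u_*^T\big[\mathbf{Q}^{-1}-(\mathbf{Q}+\mathbf{A}_i)^{-1}\big]u_*\geq\frac{w^T\mathbf{A}_iw}{1+1/k}.
\end{equation}
By the Cauchy--Schwarz inequality, $\langle w,\mathbf{U}_i\mathbf{c}\rangle^2\leq(1+1/k)^2s_i\,\mathbf{c}^T(\mathbf{C}_i+\iota I)\mathbf{c}$ for all $\mathbf{c}$. Let $\iota\to0$ and take a limit point of $w$. It satisfies \eqref{eq:w} and
\begin{equation}\label{eq:dual}
\Big\langle w,\sum_jc_jm_{ij}\Big\rangle^2\leq(1+1/k)^2s_i\Big\|\sum_jc_jz_{ij}\Big\|^2\qquad\text{for all }i\geq1\text{ and }c\in\R^J.
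\end{equation}

{\em Step 4: The separating tensor.} By \eqref{eq:dual}, the map $\sum_jc_jz_{ij}\mapsto\langle w,\sum_jc_jm_{ij}\rangle$ is a well-defined linear functional. It is represented by some $w_i\in H_i$ with
\begin{equation}
\|w_i\|^2\leq(1+1/k)^2s_i,\qquad\langle w_i,z_{ij}\rangle=\langle w,m_{ij}\rangle\quad\text{for all }j.
\end{equation}
Define $T=w^{\otimes d}-\sum_{i=1}^nw_i^{\otimes d}$. Since $H_0,\dots,H_n$ are mutually orthogonal,
\begin{equation}
\begin{aligned}
&\langle T,(m_{ij}+z_{ij})^{\otimes d}\rangle=\langle w,m_{ij}\rangle^d-\langle w_i,z_{ij}\rangle^d=0,\\
&\langle T,u_*^{\otimes d}\rangle=\langle w,u_*\rangle^d,\qquad\|T\|^2\leq1+(1+1/k)^{2d}\sum_{i=1}^ns_i^d .
\end{aligned}
\end{equation}
The left side of \eqref{eq:contra} is therefore at least $\langle w,u_*\rangle^{2d}/\|T\|^2\geq R_0>r$. This contradiction proves the proposition.

\section{Proof of Theorem 2}\label{app:T2}

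Choose $k$ large and then $\epsilon$ small, so that $2k(k+1)\epsilon<1$ and \eqref{eq:bad} implies $R_0>r$ for some fixed $r>1/(1+\Lambda)$. By \eqref{eq:Lambda}, there is a $\theta>0$ with
\begin{equation}\label{eq:theta}
(1-\theta)\big(\Delta_0+(1-\Delta_0)r\big)>\Delta .
\end{equation}
Suppose a one-round protocol completes the task. By repeating evaluations, we may assume that each of its $n$ evaluating BSs makes exactly $J$ of them. Run the protocol on the random task of Lemma 2, and let $\omega$ consist of this task and all the protocol's randomness. The rounded evaluation points of BS $i$ are functions of $(Y_i,\omega)$. Hence Proposition 1 applies to them, and we take $\bar c=\Delta_0^{-1/2}>1$.

Consider an outcome outside the event in \eqref{eq:prop}. Then $\bar u$ is not a rounded evaluation point. Comparison with $c=0$ shows that the minimizer in \eqref{eq:V} has $\|c\|\leq\bar c$. Thus $V\geq\Delta_0+(1-\Delta_0)r$ with probability tending to one. Together with \eqref{eq:theta}, this contradicts Lemma 2.

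\section{Proof of Theorem 3}\label{app:T3}

Let $p_f$ be the outage probability given that task $f$ is requested. We first show that, for every $\xi'>0$ and all sufficiently large $D$ and $t$,
\begin{align}
\tau P_c(f)\geq t&\ \Longrightarrow\ p_f\leq\exp\big(-(K-\xi')t^{\frac1{1-\beta}}\big),\label{eq:up}\\
\tau P_c(f)\leq t&\ \Longrightarrow\ p_f\geq\exp\big(-(K+\xi')t^{\frac1{1-\beta}}\big).\label{eq:low}
\end{align}
If the sum of $\min(s_i,\epsilon)^d$ over all caching BSs exceeds $\Lambda+\xi$, then so does a finite partial sum. By Theorem 1, outage therefore implies that the full sum is at most $\Lambda+\xi$. Conversely, by Theorem 2, outage occurs whenever the set of all caching BSs satisfies \eqref{eq:bad}. Both events become less likely as the intensity in \eqref{eq:ppp} grows. Lemma 3 and the continuity of $K(\cdot)$ now give \eqref{eq:up} and \eqref{eq:low} once $\xi$ is small. Note that \eqref{eq:low} also holds for $d=1$.

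The choice $P_c(f)=S/M$ and \eqref{eq:up} give the upper bound on $P_o^*$. For the lower bound, fix $\theta>0$ and any caching policy, and let
\begin{equation}\label{eq:F}
\mathcal{F}_\theta=\{f:P_c(f)\leq(1+\theta)S/M\}.
\end{equation}
Since $\sum_fP_c(f)=S$, we have $|\mathcal{F}_\theta|\geq\theta M/(1+\theta)$. Also $\sum_{m\leq M}m^{-\gamma}\leq M^{1-\gamma}/(1-\gamma)$, so $P_r(f)\geq(1-\gamma)/M$ for all $f$. By \eqref{eq:low},
\begin{equation}
P_o^*\geq\frac{(1-\gamma)\theta}{1+\theta}\exp\Big(-(K+\xi')\big((1+\theta)\tT\big)^{\frac1{1-\beta}}\Big).
\end{equation}
Letting $\tT\to\infty$ and then $\theta,\xi'\to0$ finishes the proof.

\section{Proof of Proposition 2}\label{app:P2}

Fix an admissible $\xi$ in Theorem 1, with its constants $\epsilon$ and $J_0:=J$. Put $x=\Lambda+\xi$ and $n_0=\lceil x\epsilon^{-d}\rceil$. Use uniform caching, and let
\begin{equation}
n'=\min\Big\{n,\ \Big\lfloor\big(\tT/(2x^\beta)\big)^{\frac1{1-\beta}}\Big\rfloor\Big\}.
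\end{equation}
For large $\tT$ we have $n'\geq n_0$, so $(x/n')^{1/d}\leq\epsilon$. By Theorem 1, any $n'$ caching BSs with $s_i\geq(x/n')^{1/d}$ complete the task. The number of such BSs is Poisson with mean $\mu=\tT(n'/x)^\beta\geq2n'$. By the Chernoff bound, it is below $n'$ with probability at most $e^{-\mu/8}$. This gives the order in \eqref{eq:n}.

For the converse, let $n\geq1$. The set $\mathcal{F}_1$ in \eqref{eq:F} has request probability at least $(1-\gamma)/2$, and its tasks satisfy $\tau P_c(f)\leq2\tT$. Inequality \eqref{eq:low} gives $-\log P_o^{(n)}=O(\tT^{1/(1-\beta)})$.

Now let $n$ be finite, and take $\epsilon$ from Theorem 2 with $\xi=\Lambda/2$. If no caching BS has $s_i$ above $s^*=\min\{\epsilon,(\Lambda/(2n))^{1/d}\}$, then every set of at most $n$ caching BSs satisfies \eqref{eq:bad}. For $f\in\mathcal{F}_1$, this has probability at least $\exp(-2\tT(s^*)^{-\delta})=\exp(-O(\tT n^\beta))$.

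\section{Proof of Proposition 3}\label{app:P3}

Achievability follows from Proposition 2. For the converse, we show that an interactive protocol cannot complete the task if its evaluating BSs satisfy
\begin{equation}\label{eq:bad2}
\max_is_i\leq\frac12\quad\text{and}\quad\sum_is_i^d\leq\frac{\Delta_0\Lambda}{2J}.
\end{equation}
The converse argument of Appendix~\ref{app:P2} then applies with \eqref{eq:bad2} in place of \eqref{eq:bad}, using Lemma 3 in place of \eqref{eq:low}.

Run the protocol on the random task of Lemma 2, and fix a BS $i$. Let $\Pp_0$ be the law of the system when the uplink to this BS is replaced by pure noise. Under $\Pp_0$, each of its rounded evaluation points $v$ is independent of $u$. The spherical cap bound gives
\begin{equation}
\Pp_0\big[\langle u/\|u\|,v\rangle^2\geq s_i+2\xi\big]\leq2e^{-N(s_i+2\xi)/2}\qquad(\xi>0).
\end{equation}
Under the true law $\Pp$,
\begin{equation}
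\log\frac{d\Pp}{d\Pp_0}=\sqrt{s_i}\,\langle X,Z_i\rangle+\frac{s_i}{2}\|X\|^2 .
\end{equation}
Each symbol of $X$ is chosen before the corresponding noise symbol. The first term is therefore a sum of martingale differences with variance at most $s_iN$. Hence the log-likelihood ratio is at most $N(s_i+\xi)/2$ with probability $1-o(1)$. The cap event thus has $\Pp$-probability at most $o(1)+2e^{-N\xi/2}$.

It follows that, with probability $1-o(1)$, every rounded evaluation point $v$ of every BS $i$ satisfies $\langle\bar u,v\rangle^2\leq s_i+o(1)$. In particular, none of them equals $\bar u$. Projecting the tensor in \eqref{eq:V} onto $\bar u^{\otimes d}$ gives
\begin{equation}
\begin{aligned}
V&\geq\Delta_0+\min_c\Big\{(1-\Delta_0)\Big(1-\sum_ac_a\langle\bar u,v_a\rangle^d\Big)^2+\Delta_0\|c\|^2\Big\}\\
&=\Delta_0+\frac{1-\Delta_0}{1+\frac{1-\Delta_0}{\Delta_0}\sum_a\langle\bar u,v_a\rangle^{2d}}\geq\Delta_0+\frac{1-\Delta_0}{1+\Lambda/2}-o(1).
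\end{aligned}
\end{equation}
The limit exceeds $\Delta$ by \eqref{eq:Lambda}. For small $\theta$, Lemma 2 then shows that the protocol does not complete the task.

\section{Proof of Theorem 4}\label{app:T4}

Fix $\theta\in(0,1)$. The bounds \eqref{eq:up} and \eqref{eq:low} do not depend on $\gamma$.

Let $m=\lfloor\theta S\rfloor$. Cache the first $m$ datasets everywhere, and cache each remaining dataset with probability $(S-m)/(M-m)\geq(1-\theta)S/M$. The remaining tasks have total request probability $O(m^{1-\gamma})=O(M^{1-\gamma})$. By \eqref{eq:up},
\begin{equation}
P_o^*\leq\exp\big(-(K-\xi')\tau^{\frac1{1-\beta}}\big)+O(M^{1-\gamma})\exp\Big(-(K-\xi')\big((1-\theta)\tT\big)^{\frac1{1-\beta}}\Big).
\end{equation}

For the lower bound, $\sum_{f}f^{-\gamma}\leq\gamma/(\gamma-1)$, so $P_r(f)\geq(1-1/\gamma)f^{-\gamma}$. Apply \eqref{eq:low} to task 1 with $t=\tau$, and separately to the tasks in $\mathcal{F}_\theta$. This gives
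\begin{equation}
P_o^*\geq\Big(1-\frac1\gamma\Big)\max\Big\{\exp\big(-(K+\xi')\tau^{\frac1{1-\beta}}\big),\ \frac{\theta M^{1-\gamma}}{1+\theta}\exp\Big(-(K+\xi')\big((1+\theta)\tT\big)^{\frac1{1-\beta}}\Big)\Big\}.
\end{equation}
Choose $\theta$ and $\xi'$ small in terms of $\xi$. Since $\tau$ and $\tT$ tend to infinity, the constant factors are absorbed into the exponents.

\section{Useful Lemmas}

{\em Lemma 1:} Let $Z$ be standard Gaussian in $\R^L$ with $L=O(N)$. Suppose the law of $\tilde Z$ has density at most $1/p_1$ relative to that of $Z$, where $\log(1/p_1)=o(N)$. Then there is a coupling with $\E\|\tilde Z-Z\|^2=o(N)$, and $\mathsf{h}(\tilde Z)=\mathsf{h}(Z)+o(N)$. Both estimates are uniform over such laws.
\begin{proof}
Talagrand's inequality \cite{Tal} states that some coupling satisfies $\E\|\tilde Z-Z\|^2\leq2\,\KL(P_{\tilde Z}\|P_Z)$. Here the divergence is at most $\log(1/p_1)$. The Cauchy--Schwarz inequality then gives $\E\|\tilde Z\|^2=L+o(N)$. Finally,
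\begin{equation}
\mathsf{h}(\tilde Z)-\mathsf{h}(Z)=\tfrac12\big(\E\|\tilde Z\|^2-L\big)-\KL(P_{\tilde Z}\|P_Z).
\end{equation}
\end{proof}

For the next lemma, fix a finite $1/N$-net of the unit sphere in $\R^N$. The {\em rounding} $\bar v$ of a vector $v$ is a net point nearest to $v/\|v\|$, with a fixed rule for ties and for $v=0$. For $\theta\in(0,1)$, define a random task whose coordinates $m=1,\dots,N$ are
\begin{equation}\label{eq:hard}
\phi^{(m)}(v)=\sqrt{1-\theta}\,\Big(\sqrt{1-\Delta_0}\,\langle W_m,\bar v^{\otimes d}\rangle+\sqrt{\Delta_0}\,g_{m,\bar v}\Big).
\end{equation}
All entries of the tensors $W_m$ and all the variables $g_{m,\bar v}$ are independent standard Gaussians.

{\em Lemma 2:} Run a one-round or interactive protocol, possibly with a noiseless downlink, on the task \eqref{eq:hard}. Let $(v_a)$ be the distinct roundings of its evaluation points. Put $V=0$ if $\bar u$ is among them, and otherwise put
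\begin{equation}\label{eq:V}
V=\Delta_0+\min_c\Big\{(1-\Delta_0)\Big\|\bar u^{\otimes d}-\sum_ac_av_a^{\otimes d}\Big\|^2+\Delta_0\|c\|^2\Big\}.
\end{equation}
If the protocol satisfies \eqref{eq:complete}, then $(1-\theta)\limsup_{N}\E V\leq\Delta$.
\begin{proof}
Let $p^{(m)}(u)=\sqrt{(1-\theta)(1-\Delta_0)}\,\langle W_m,(u/\sqrt N)^{\otimes d}\rangle$. Take the two norms in \eqref{eq:class} over $u$ only. Each squared norm is an average of $N$ independent, identically distributed, nonnegative Gaussian quadratic forms. Their means are $1-\theta$ and $(1-\theta)\Delta_0+o(1)$, respectively. The variance of such a form is at most twice its squared mean. By Chebyshev's inequality, $\phi\in\mathcal{T}_N$ with probability $1-o(1)$.

Now condition on $u$, all channel noises, all the protocol's randomness, and the results of all evaluations. These determine $\hat y$. Each evaluation point depends on $\phi$ only through earlier results. By induction over the evaluations, the conditional law of $\phi$ is therefore the usual Gaussian conditional law given its values at the realized points. In particular, $\phi(u)$ is conditionally Gaussian with covariance $(1-\theta)VI_N$, because $(1-\theta)V$ is the least error of a linear prediction of one coordinate.

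A noncentral chi-square variable stochastically dominates the central one, and $V\leq1$. Hence $\|\hat y-\phi(u)\|^2/N\geq(1-\theta)V-o(1)$ with probability $1-o(1)$. It follows that
\begin{equation}
\sup_{\phi\in\mathcal{T}_N}\|\hat y-\phi(u)\|_*^2\geq\E\Big[\mathbf{1}\{\phi\in\mathcal{T}_N\}\,\frac{\|\hat y-\phi(u)\|^2}{N}\Big]\geq(1-\theta)\,\E V-o(1).
\end{equation}
\end{proof}

{\em Lemma 3:} Let $\{s_i\}$ be a PPP on $(0,\infty)$ whose mean number of points above $s$ is $ts^{-\delta}$. Fix $\epsilon,x>0$. As $t\to\infty$, both
\begin{equation}
\Pp\Big[\max_is_i\leq\epsilon,\ \sum_is_i^d\leq x\Big]\quad\text{and}\quad\Pp\Big[\sum_i\min(s_i,\epsilon)^d\leq x\Big]
\end{equation}
equal $\exp\big(-(K(x)+o(1))\,t^{1/(1-\beta)}\big)$.
\begin{proof}
Let $\Xi_t=\sum_is_i^d$, and let $\Xi_t'$ be the same sum over the points in $(0,\epsilon]$. The first probability equals $e^{-t\epsilon^{-\delta}}\Pp[\Xi_t'\leq x]$ and is at most $\Pp[\Xi_t\leq x]$. The second lies between $\Pp[\Xi_t\leq x]$ and $\Pp[\Xi_t'\leq x]$. All these quantities are within a factor $e^{O(t)}$ of each other. Since $t=o(t^{1/(1-\beta)})$, it suffices to treat $\Pp[\Xi_t\leq x]$, which is the classical lower tail of a positive stable law.

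The Laplace functional of the PPP gives $\E e^{-y\Xi_t}=\exp(-t\,\Gamma(1-\beta)y^\beta)$ for $y\geq0$. When $t=m^{1-\beta}$ for an integer $m$, the variable $\Xi_t$ is therefore distributed as the average of $m$ independent copies of $\Xi_1$. Cram\'er's theorem on the real line needs no moment assumption \cite[Theorem 2.2.3]{DZ}, and it gives
\begin{equation}
\lim_{m\to\infty}-\frac1m\log\Pp[\Xi_t\leq x]=\sup_{y\geq0}\big\{\Gamma(1-\beta)y^\beta-xy\big\}=K(x).
\end{equation}
Monotonicity in $t$ extends this to all $t\to\infty$.
\end{proof}

\end{document}
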